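# Sharp Filter Counts for Image Recovery by Guided Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie, Zhang and Patel showed that guided backpropagation (GBP) in a random three-layer CNN approximately returns the input image. They estimated that $\tilde O(p/\epsilon^2)$ filters of size $p$ give accuracy $\epsilon$. We show that far fewer filters suffice. Write $p=bq$, where $q$ is the number of patches covering each pixel and $b$ depends only on the colors and the stride. Under the same hypothesis on the image, $\Theta(b/\epsilon^2)$ filters are necessary and sufficient, whatever the filter size. Our main theorem shows that with $O(\epsilon^{-3}\,\mathrm{polylog}(1/\epsilon)\,(b+\log q))$ filters, one random network recovers all such images for all classes simultaneously, including images chosen after seeing the weights. A lower bound of $\Omega(\epsilon^{-2}(b+\log q))$ shows that this dependence on the architecture is optimal.

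## 1. Introduction

The decisions of a convolutional neural network (CNN) are often explained by propagating a class score back to the pixels. The saliency map uses the true gradient (Simonyan et al., 2013). DeconvNet (Zeiler & Fergus, 2014) and GBP (Springenberg et al., 2014) discard negative signals on the way back. Their pictures are cleaner, but they depend little on the class (Mahendran & Vedaldi, 2016), and GBP changes little when the upper layers are randomized (Adebayo et al., 2018).

Nie et al. (2018) attributed this behavior to image recovery. Their Theorem 1 says that GBP in a random three-layer CNN approximates the input when the number $N$ of filters is large. The proof fixes one image and assumes that its patches have equal norms. By estimating each patch separately, they arrive at $N=\tilde O(p/\epsilon^2)$, which suggests that small filters are essential. Zheng et al. (2025) extended the large-$N$ statement to isotropic weights and other backward rules. Sixt et al. (2020) explained the class insensitivity of the $z^+$ rule through convergence to rank one.

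Two questions remain. How many filters does recovery really take? And does recovery survive when the image depends on the network, as an adversarial example does?

Uniform estimates are known for unstructured Gaussian ReLU layers (Hand & Voroninski, 2018; Daskalakis et al., 2020), but applied patch by patch they require at least order $p$ filters. The closest structured result we know is due to Cherapanamjeri & Nelson (2022). They show that $O(\epsilon^{-2}\log^5(d/\epsilon))$ randomized Hadamard transforms approximate the Gaussian average of a Lipschitz function uniformly over the unit ball of $\mathbb R^d$. We borrow their idea of exposing Gaussian coordinates in decreasing order of weight. Their theorem does not apply to GBP, because the ReLU gate is discontinuous and the Fourier coefficients of a local filter are dependent.

**Our contributions.** We determine the error of GBP on a fixed image up to constants, which replaces $\tilde O(p/\epsilon^2)$ by $\Theta(b/\epsilon^2)$ (Theorem 1). We then prove recovery of all balanced images at once, with a filter count logarithmic in the filter size and independent of the image size (Theorem 2). Finally, we show that the logarithm is necessary (Theorem 3). The bounds for simultaneous recovery match in $b$ and $q$. They do not match in $\epsilon$, where the exponent is left between $2$ and $3$.

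## 2. Backpropagation-based Visualizations

We first define the network and its GBP map, and then recall the infinite-width limit.

### 2.1. Formal Definitions

An image is a function $x:G\to\mathbb R^b$ on the periodic grid $G=\mathbb Z_n^\nu$. There are $J=n^\nu$ positions, so $x\in\mathbb R^d$ with $d=bJ$. The window is $P=\{0,\dots,m-1\}^\nu$ with $m\le n$, and we put $q=m^\nu$ and $p=bq$. The patch at $t\in G$ is
$$y_t=D_tx=(x(t+s))_{s\in P}\in\mathbb R^p .$$
Thus $D_tD_t^T=I$ and $\sum_tD_t^TD_t=qI$.

This model includes any stride $a$ that divides the sides of the filter and the image. One merges each block of $a^\nu$ pixels into a single position, so that $b$ is $a^\nu$ times the number of colors. Periodicity and divisibility make exact the uniform coverage of pixels that Nie et al. assume approximately.

With $\sigma(z)=\max(z,0)$, the logits are
$$f_k(x)=\sum_{i=1}^N\sum_{t\in G}V_{it,k}\,\sigma(\langle w_i,y_t\rangle),\qquad 1\le k\le K.$$
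All weights are independent standard Gaussians. Another variance would only rescale the output. GBP applies a ReLU to the backward signal as well as the forward gate, which gives
$$s_k(x)=\frac{2\pi}{N}\sum_{i=1}^N\sum_{t\in G}\sigma(V_{it,k})\,\mathbb 1\{\langle w_i,y_t\rangle>0\}\,D_t^Tw_i .$$
The displayed picture is $\bar s_k(x)=s_k(x)/\|s_k(x)\|$, with the convention $0/0=0$.

Throughout, $c,C>0$ depend only on $\nu$ and may change from line to line. Unmarked norms are Euclidean or Frobenius.

### 2.2. The Infinite-Width Limit

Define
$$T(x)=\sum_tD_t^T\frac{y_t}{\|y_t\|},\qquad \rho(x)=\sqrt{q/J}\,\|x\|.$$
Here $\rho(x)$ is the root mean square of the patch norms. For $\kappa\ge1$, call $x\ne0$ *$\kappa$-balanced* if $\|y_t\|\ge\rho(x)/\kappa$ for all $t$. Call it *flat* if this holds with $\kappa=1$, that is, if all patch norms are equal. Flatness is the hypothesis used by Nie et al., who also computed the mean below.

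**Lemma 1.** *For every $x$, $\mathbb E s_k(x)=T(x)$. If $x$ is $\kappa$-balanced, then $\|T(x)\|\ge\sqrt{qJ}/\kappa$. If $x$ is flat and $\|x\|=1$, then $T(x)=\sqrt{qJ}\,x$.*

*Proof.* See Appendix A. □

Errors should therefore be measured against $\sqrt{qJ}$.

## 3. Theoretical Explanations

We begin with an image chosen independently of the network, and then remove that independence.

### 3.1. A Fixed Image

**Theorem 1.** *If no patch of $x$ vanishes, then for every $N\ge1$,*
$$\pi(\pi-1)\frac bN\le\frac{\mathbb E\|s_k(x)-T(x)\|^2}{qJ}\le\frac{\pi^2b+2^{\nu+2}\pi}{N}.$$
*If $x$ is flat and $\|x\|=1$, then $\mathbb E\|\bar s_k(x)-x\|^2\le Cb/N$. If in addition $p\ge2$, then with probability at least $c$,*
$$\|\bar s_k(x)-x\|\ge c\sqrt{b/(N+b)} .$$

*Proof.* See Appendix B. □

The estimate $p/\epsilon^2$ is thus too large by a factor $q$. When $N\ll p$, each patch is reconstructed poorly, but the errors of overlapping patches largely cancel.

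The ratio $b/N=d/(NJ)$ is the input dimension divided by the number of hidden units. The same ratio governs filters that cover the whole image ($m=n$) and fully connected layers ($m=n=1$). In this model, recovery comes from having many hidden units, and it does not require local connections.

Some condition on the patch norms is needed for a small relative error. Take $\nu=1$, $J\ge q^2$ and $x(r)=R^re_1$ for $0\le r<n$. As $R\to\infty$, each normalized patch tends to an impulse at its largest pixel, so $\|T(x)\|^2\to q^2+J-q\le2J$. By Theorem 1, the relative mean squared error is then at least $cp/N$.

### 3.2. Extension to All Images

#### 3.2.1. Logarithmically Many Filters Suffice

Let $\beta_\kappa(x)$ be the fraction of positions $t$ with $0<\|y_t\|<\rho(x)/\kappa$. It is zero for $\kappa$-balanced images. The following is our main result.

**Theorem 2.** *Let $\kappa\ge1$ and $\epsilon,\eta\in(0,1/2)$, and suppose that*
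$$N\ge C\,\frac{\kappa^2}{\epsilon^3}\,\log^{6\nu+1}\!\Big(\frac\kappa\epsilon\Big)\Big(b+\log\frac q\eta+\frac{\log K}{J}\Big).$$
*With probability at least $1-\eta$, for every $x\neq0$ and every class $k$,*
$$\|s_k(x)-T(x)\|\le\Big(\epsilon+11\sqrt{\beta_\kappa(x)}\Big)\sqrt{qJ}.$$
*In particular, $\|\bar s_k(x)-x\|\le2\epsilon$ for every flat unit image and every class.*

*Proof.* See Appendix C. □

So an adversary who knows all the weights still cannot find a balanced image on which GBP departs appreciably from $T$, a map that involves neither the weights nor the class. When $N<p$, this cannot be proved patch by patch, since some nonzero patch is orthogonal to every filter.

Instead, we show that for every pair of images, the $N$ filter responses are close to Gaussian on average over the positions. For $x,v\in\mathbb R^d$, let $\Delta_t(x,v)$ be the quadratic Wasserstein distance $W_2$ between
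$$\frac1N\sum_{i=1}^N\delta_{(\langle w_i,D_tx\rangle,\langle w_i,D_tv\rangle)}$$
and the centered Gaussian law whose covariance is the Gram matrix of $D_tx$ and $D_tv$.

**Proposition 1.** *Let $\delta\in(0,1/2)$, $u\ge1$ and $N\ge C\delta^{-2}\log^{6\nu+1}(1/\delta)(b+\log q+u)$. With probability at least $1-e^{-u}$,*
$$\sum_t\Delta_t(x,v)^2\le\delta^2q\,(\|x\|^2+\|v\|^2)\qquad\text{for all }x,v\in\mathbb R^d .$$

*Proof.* See Appendix D. □

The proof writes the filters as combinations of nearly band-limited functions with independent coefficients. It then compares an adversary who sees all coefficients with one who must commit to each part of the image before seeing the corresponding coefficients. The second adversary produces a martingale. Gaussian concentration shows that the first gains little more.

#### 3.2.2. The Logarithm Is Necessary

**Theorem 3.** *Suppose that $p\ge2$ and that $m$ divides $n$. For every $N$ and $k$, with probability at least $c$ there is a flat unit image $x$ such that*
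$$\|\bar s_k(x)-x\|\ge c\sqrt{\frac{b+\log q}{N+b+\log q}} .$$

*Proof.* See Appendix E. □

For sufficiently small $\epsilon$ and $\eta$, simultaneous recovery therefore needs $N\ge c(b+\log q)/\epsilon^2$. With these two parameters fixed and $\log K\le d$, Theorems 2 and 3 identify the required number of filters as $\Theta(b+\log q)$.

## 4. Conclusions

In a random three-layer CNN, GBP needs $\Theta(b/\epsilon^2)$ filters to recover one flat image, and $\Theta(b+\log q)$ filters to recover all of them at a fixed small accuracy. The filter size matters only when the image can depend on the weights, and then only logarithmically. We have not determined whether the factor $\epsilon^{-3}$ in Theorem 2 can be lowered to $\epsilon^{-2}$. The loss occurs when Proposition 1 is applied to the discontinuous gate. Trained networks are outside the scope of these results.

# Appendix

## A. Proof of Lemma 1 and Common Tools

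For a centered Gaussian pair $(Z,Z')$ with $\operatorname{Var}Z>0$, regression on $Z$ gives
$$\mathbb E[\mathbb 1\{Z>0\}Z']=\frac{\operatorname{Cov}(Z,Z')}{\sqrt{2\pi\operatorname{Var}Z}}.\tag{1}$$
Together with $\mathbb E\sigma(V_{it,k})=1/\sqrt{2\pi}$, this yields $\mathbb Es_k(x)=T(x)$. For $\kappa$-balanced $x$,
$$\langle T(x),x\rangle=\sum_t\|y_t\|\ge\sqrt{qJ}\,\|x\|/\kappa .$$
For flat $x$, $T(x)=qx/\rho(x)$. This proves Lemma 1. □

We use the following standard facts.

**(F1)** If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+Lr)\le e^{-r^2/2}$. A standard Gaussian $N\times b$ matrix has expected operator norm at most $\sqrt N+\sqrt b$ (Vershynin, 2018).

**(F2)** For a closed set $E$, $\mathbb P(g\in E)\,\mathbb P(\operatorname{dist}(g,E)\ge r)\le e^{-r^2/4}$ (Maurey, 1991).

**(F3)** Write $\operatorname{emp}Z$ for the empirical law of the rows of $Z$. If $Z$ is a standard Gaussian $N\times2$ matrix and $N\ge2$, then $\mathbb EW_2^2(\operatorname{emp}Z,\mathcal N(0,I))\le C(\log N)^2/N$ (Ledoux, 2017).

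**(F4)** If $Y$ is real and $\mathbb EY>0$, then $\mathbb P(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\mathbb EY^2)$ (Paley–Zygmund).

**(F5)** Let $Y=a_0+\sum_j\xi_ja_j$, where the $a_j$ are fixed vectors and the $\xi_j$ are independent centered copies of $\sigma(V_{it,k})$. Expanding the fourth power gives $\mathbb E\|Y\|^4\le C(\mathbb E\|Y\|^2)^2$. If $Y$ is real and $a_0=0$, Hölder's inequality then gives $\mathbb E\sigma(Y)=\mathbb E|Y|/2\ge c(\mathbb EY^2)^{1/2}$, and hence $\mathbb P(Y\ge0)\ge c$.

**Localization.** Let $M$ be the power of two with $2m\le M<4m$, and let $\Gamma=\mathbb Z_M^\nu$. Then $q\le|\Gamma|\le4^\nu q$. We regard a pair of images as a function $X$ with values in $\mathbb R^{b\times2}$. Suppose that $F\ge0$ and
$$\sum_{t\in\Gamma}F\big((X(t+s))_{s\in P}\big)\le B\|X\|^2$$
for all $X$ on $\Gamma$. Then the same inequality holds on $G$ with constant $6^\nu B$.

To see this, take $X$ on $G$ and $j\in\{0,\dots,\lceil n/m\rceil-1\}^\nu$. Define $X^j(r)=X(jm+r)$ for $r\in\{0,\dots,2m-1\}^\nu$, and $X^j=0$ elsewhere on $\Gamma$. For $t\in P$, the patch of $X^j$ at $t$ is the patch of $X$ at $jm+t$, and these positions cover $G$. Each value of $X$ is copied at most $6^\nu$ times, so summing over $j$ proves the claim.

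On $\Gamma$ we write
$$\hat f(\zeta)=\sum_sf(s)e^{-2\pi\mathrm i\zeta\cdot s/M},\qquad(f\star X)(t)=\sum_sf(s)X(t+s).$$
For real $f$, the transform of $f\star X$ is $\overline{\hat f}\hat X$.

**Lemma 2.** *Let $U=\sum_\alpha f_\alpha g_\alpha$, where the $g_\alpha$ are independent standard Gaussian $N\times b$ matrices and the $f_\alpha:\Gamma\to\mathbb R$ satisfy $\sum_\alpha|\hat f_\alpha(\zeta)|^2\le a^2$ for all $\zeta$. With probability at least $1-e^{-u}$, for all $X$,*
$$\|U\star X\|^2\le Ca^2(N+b+\log q+u)\|X\|^2.$$

*Proof.* The real part of $\hat U(\zeta)$ has i.i.d. centered Gaussian entries of variance at most $a^2$, and so does the imaginary part. Apply (F1) to these $2|\Gamma|$ matrices, take a union bound, and use Parseval's identity. □

Define $A:\mathbb R^d\to\mathbb R^{NJ}$ by $(Ax)_{it}=\langle w_i,D_tx\rangle$. Take the $f_\alpha$ to be the indicators of the points of $P$ and localize. With probability at least $1-e^{-u}$, this gives
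$$\|A\|_{\rm op}^2\le Cq(N+b+\log q+u).\tag{2}$$
Finally, denote the average of GBP over the last layer by
$$s^\circ(x)=\mathbb E_Vs_k(x)=\frac{\sqrt{2\pi}}NA^T\mathbb 1\{Ax>0\}.$$

## B. Proof of Theorem 1

**Mean squared error.** The vector $s_k(x)/2\pi$ is an average of $N$ independent copies of
$$F=\sum_t\sigma(V_t)I_tD_t^Tw,\qquad I_t=\mathbb 1\{\langle w,y_t\rangle>0\}.$$
By the symmetry $w\mapsto-w$, we have $\mathbb E[I_t\|w\|^2]=p/2$. The diagonal terms of $\mathbb E\|F\|^2$ therefore sum to $pJ/4$.

For $t\ne t'$, put $S=D_tD_{t'}^T$. This matrix has zero trace and operator norm at most $1$. For each $t$, it is nonzero for at most $2^\nu q$ values of $t'$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(y_t,y_{t'})$. Both gates depend only on $\Pi w$, which is independent of $w-\Pi w$. Hence
$$\mathbb E[I_tI_{t'}w^TSw]=\mathbb E[I_tI_{t'}(\Pi w)^TS\,\Pi w]-\mathbb E[I_tI_{t'}]\operatorname{tr}(S\Pi).$$
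Each term on the right has absolute value at most $1$. Since $\mathbb E[\sigma(V_t)\sigma(V_{t'})]=1/2\pi$, we obtain
$$\mathbb E\|F\|^2\le pJ/4+2^\nu qJ/\pi .$$
Multiplying by $4\pi^2/N$ gives the upper bound.

For the lower bound, keep only the variance conditional on the filters. Since $\operatorname{Var}\sigma(V_t)=(\pi-1)/2\pi$, its expectation is
$$\frac{4\pi^2}{N}\cdot\frac{\pi-1}{2\pi}\cdot\frac{pJ}2=\pi(\pi-1)\frac{pJ}N.$$

**Normalized error.** Let $x$ be a flat unit image. By Lemma 1 and the triangle inequality,
$$\|\bar s_k(x)-x\|\le2\|s_k(x)-T(x)\|/\sqrt{qJ},\tag{3}$$
which gives the upper bound.

Now let $\Pi_\perp$ project onto $x^\perp$, and set
$$Q=\sum_{i,t}\mathbb 1\{\langle w_i,y_t\rangle>0\}\|\Pi_\perp D_t^Tw_i\|^2.$$
By symmetry, $\mathbb EQ\ge NJ(p-1)/2\ge NJp/4$. Also $Q\le J\sum_i\|w_i\|^2$, so $\mathbb EQ^2\le3(NJp)^2$. By (F4), $Q\ge NJp/8$ with probability at least $c$.

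Given the filters, $\mathbb E_V\|\Pi_\perp s_k(x)\|^2\ge cQ/N^2$. Facts (F4) and (F5) then show that $\|\Pi_\perp s_k(x)\|^2\ge cpJ/N$ with overall probability at least some constant $c_1>0$. By Markov's inequality and the first part of the proof, $\|s_k(x)\|^2\le CqJ(1+b/N)$ with probability at least $1-c_1/2$. On the intersection of these events,
$$\|\bar s_k(x)-x\|^2\ge\|\Pi_\perp\bar s_k(x)\|^2\ge cb/(N+b).\qquad\square$$

## C. Proof of Theorem 2

We first control the discontinuous gate.

**Lemma 3.** *Let $(Z,Z')$ be a centered Gaussian pair with standard deviations $a>0$ and $a'$. If the law of $(Y,Y')$ is at $W_2$ distance $\Delta$ from that of $(Z,Z')$, then*
$$\big|\mathbb E[\mathbb 1\{Y>0\}Y']-\mathbb E[\mathbb 1\{Z>0\}Z']\big|\le\Delta+4a'\min(1,\Delta/a)^{2/3}.$$

*Proof.* Under an optimal coupling, the left side is at most
$$\Delta+\mathbb E\big[|Z'|\,\mathbb 1\{|Z|\le|Y-Z|\}\big].$$
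The expectation is at most $a'$, so we may assume that $\theta=\Delta/a\in(0,1)$. Put $g=Z/a$. Then $\mathbb E[Z'^2\mid g]\le a'^2(1+g^2)$.

For $0<r\le1$, the event $\{|g|\le r\}$ contributes at most $2ra'$. On its complement, bound the indicator by $|Y-Z|/|Z|$. By Cauchy–Schwarz, the complement contributes at most
$$\theta a'\big(\mathbb E[(1+g^{-2})\mathbb 1\{|g|>r\}]\big)^{1/2}\le\theta a'\sqrt{2/r}.$$
Choose $r=\theta^{2/3}$. □

Set $u=\log(3/\eta)$ and $\delta=c\epsilon^{3/2}/\kappa$. With probability at least $1-2\eta/3$, the filters satisfy both Proposition 1 and (2). In particular, $\|A\|_{\rm op}\le C\sqrt{qN}$. Fix such filters.

**The convolutional layer.** By scale invariance, assume $\|x\|=1$. Let $v$ be a unit vector and write $\Delta_t=\Delta_t(x,v)$, so that $\sum_t\Delta_t^2\le2\delta^2q$. Put $\theta_t=\min(1,\Delta_t/\|y_t\|)$ when $y_t\ne0$, and $\theta_t=0$ otherwise. Zero patches contribute to neither $s^\circ$ nor $T$. By (1) and Lemma 3,
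$$|\langle s^\circ(x)-T(x),v\rangle|\le\sqrt{2\pi}\sum_t\big(\Delta_t+4\|D_tv\|\,\theta_t^{2/3}\big).$$
Separate the positions counted by $\beta_\kappa(x)$ and apply Hölder's inequality to the others:
$$\sum_t\theta_t^{4/3}\le J\beta_\kappa(x)+J^{1/3}\Big(\frac{\kappa^2J}{q}\sum_t\Delta_t^2\Big)^{2/3}\le J\big(\beta_\kappa(x)+(2\kappa^2\delta^2)^{2/3}\big).$$
Now use Cauchy–Schwarz, $\sum_t\|D_tv\|^2=q$ and $4\sqrt{2\pi}<11$. Taking the supremum over $v$ gives
$$\frac{\|s^\circ(x)-T(x)\|}{\sqrt{qJ}}\le C(\kappa\delta)^{2/3}+11\sqrt{\beta_\kappa(x)}\le\frac\epsilon2+11\sqrt{\beta_\kappa(x)}.\tag{4}$$

**The last layer.** Homogeneous halfspaces in $\mathbb R^d$ have VC dimension $d$. By the Sauer–Shelah lemma, the pattern $\chi=\mathbb 1\{Ax>0\}$ takes at most $(eNJ/d)^d=(eN/b)^d$ values as $x$ varies. For a fixed pattern and class, consider
$$V_k\mapsto\big\|A^T\operatorname{diag}(\chi)\big(\sigma(V_k)-\mathbb E\sigma(V_k)\big)\big\|.$$
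This function is $\|A\|_{\rm op}$-Lipschitz, and its mean is at most $\|A\|\le\sqrt d\,\|A\|_{\rm op}$. Apply (F1) and take a union bound over patterns and classes. With probability at least $1-e^{-u}$,
$$\sup_{x,k}\frac{\|s_k(x)-s^\circ(x)\|}{\sqrt{qJ}}\le C\sqrt{\frac{b\log(eN/b)+(\log K+u)/J}{N}}\le\frac\epsilon2 .$$
The last step uses the assumption on $N$ and the inequality $\log(ez)/z\le Cz^{-2/3}$ for $z\ge1$. Adding (4) proves the main claim, and (3) gives the claim for flat images. □

## D. Proof of Proposition 1

### D.1. A Nearly Band-Limited Expansion of the Filters

The construction combines the expansions of Daubechies et al. (1986) with the bells of Coifman & Meyer (1991). Gevrey bells that shrink toward the ends of an interval were used by Israel (2015).

**Lemma 4.** *For $\delta\in(0,1/2)$ and $\Lambda=C\log^{3\nu}(1/\delta)$, there are finite families of real functions $\varphi_\alpha,\psi_\alpha$ on $\Gamma$ with the following properties, where $\Omega_\alpha=\operatorname{supp}\hat\psi_\alpha$.*

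*(a) $\sum_\alpha\varphi_\alpha(s)\varphi_\alpha(s')=\mathbb 1\{s=s'\in P\}$. In particular, $\sum_\alpha|\hat\varphi_\alpha(\zeta)|^2=q$.*

*(b) $\sum_\alpha|\hat\varphi_\alpha(\zeta)-\hat\psi_\alpha(\zeta)|^2\le\delta^2|\Gamma|$ for all $\zeta$.*

*(c) $\sum_\alpha|\Omega_\alpha|\,|\hat\psi_\alpha(\zeta)|^2\le\Lambda|\Gamma|$ for all $\zeta$.*

*(d) Each $\zeta$ lies in at most $\Lambda$ of the sets $\Omega_\alpha$.*

*Proof.* First let $\nu=1$. The Gevrey class of order two consists of the smooth functions with $\sup|f^{(k)}|\le C_f^{k+1}(k!)^2$ for all $k$. It contains bump functions and is closed under products and under composition with sine and cosine. Its compactly supported members have Fourier transforms of size $O(e^{-c_f\sqrt{|\xi|}})$ (Rodino, 1993, Chapter 1).

Fix $\theta:\mathbb R\to[0,\pi/2]$ in this class, equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. Put $\chi(y)=\sin\theta(2y)\cos\theta(y)$, so that $\chi(y)^2=\sin^2\theta(2y)-\sin^2\theta(y)$. Choose $j_0$ with $\delta^2/32<2^{-j_0}\le\delta^2/16$. Our *bells* are the functions
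$$\sin\theta(4y)\sin\theta(4-4y),\qquad\chi(2^jy),\qquad\chi(2^j(1-y))\qquad(2\le j\le j_0).$$
By telescoping, their squares sum to $1$ on $[2^{-j_0},1-2^{-j_0}]$, to at most $1$ everywhere, and to $0$ outside $(0,1)$. Each bell is a translate of one of three fixed Gevrey functions, dilated by a scale $\lambda\in[2^{-j_0},1/2]$, and it vanishes outside an open interval of length $2\lambda$.

Evaluate a bell at $y=(s+\frac12)/m$ and periodize in the real variable $s$ with period $M$. Call the result $B(s)$. Let $L$ be the least power of two with $L\ge\max(1,2\lambda m)$. Then $L$ divides $M$, and $M/L\le64/\delta^2$. Put $R=\lceil C\log^2(1/\delta)\rceil$.

If $L=1$, set $B'=B$. Otherwise $2\lambda m\le L<4\lambda m$, so the $k$-th Fourier series coefficient of $B$ has modulus at most $C(L/M)e^{-c\sqrt{|k|L/M}}$. In this case let $B'$ be the partial sum over $|k|\le RM/L$. In both cases,
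$$\|B-B'\|_\infty\le Ce^{-c\sqrt R}\le\delta^3/20 .$$

The Hartley functions $e_k(s)=L^{-1/2}(\cos+\sin)(2\pi ks/L)$, $0\le k<L$, satisfy
$$\sum_ke_k(s)e_k(s')=\mathbb 1\{s\equiv s'\bmod L\}.$$
For every bell and every $k$, include the pair $(\varphi,\psi)=(Be_k,B'e_k)$. There are at most $4\cdot2^{-j_0}m\le\delta^2m/4$ points $s\in P$ with $\sum_BB(s)^2<1$. For each of them, also include
$$\varphi=\Big(1-\sum_BB(s)^2\Big)^{1/2}\mathbb 1_{\{s\}},\qquad\psi=0 .$$
No two points of $\Gamma$ at which a given $B$ is nonzero are congruent modulo its $L$. This proves (a).

For every real $F$ on $\Gamma$,
$$\sum_k|\widehat{Fe_k}(\zeta)|^2=\sum_{r\bmod L}\Big|\sum_{s\equiv r}F(s)e^{-2\pi\mathrm i\zeta s/M}\Big|^2\le\frac{M^2}L\|F\|_\infty^2 .\tag{5}$$
For $F=B-B'$ this is at most $\delta^4M/6$. There are fewer than $2j_0$ bells, and $j_0\delta^2\le7/4$. The additional points contribute at most $\delta^2M/8$. These estimates give (b).

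For $F=B$, the middle expression in (5) equals $\|B\|^2\le L$. Hence
$$\sum_k|\widehat{B'e_k}(\zeta)|^2\le2L+\delta^4M/3\le8L .$$
The spectrum of $B'e_k$ lies within distance $RM/L$ of $\pm kM/L$, so it has at most $6RM/L$ elements. For a given bell, each frequency lies in at most $4R+2$ of these spectra. Thus (c) and (d) hold with the constant $Cj_0R\le C\log^3(1/\delta)$.

For general $\nu$, take tensor products of the one-dimensional families built with accuracy $\delta'=2^{-\nu}\delta$. Properties (a), (c) and (d) multiply. By the triangle inequality, the square root of the sum in (b) is at most $((1+\delta')^\nu-1)M^{\nu/2}\le\delta|\Gamma|^{1/2}$. □

### D.2. Comparison with an Online Adversary

Let $(g_\alpha)$ be a finite family of independent standard Gaussian matrices. Consider a finite rooted tree whose leaves all have the same depth. Each non-root node $\omega$ carries an index set $S_\omega$ and a number $\ell(\omega)\ge0$. We assume that the index sets along each path are disjoint and that
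$$\sum_{\omega\text{ of depth }j}e^{-\ell(\omega)}\le1\qquad\text{for every }j\ge1.\tag{6}$$
Each leaf carries a *payoff*. This is a continuous nonnegative function, of polynomial growth, of the matrices indexed along its path.

An *online strategy* descends from the root. At each step it chooses a child $\omega$ using the matrices seen so far, and only then are the matrices indexed by $S_\omega$ drawn. Let $\mathrm{val}$ be the supremum of the expected payoff over all online strategies.

The next lemma corrects the matrices one block at a time, in the spirit of sequential proofs of transportation inequalities (Talagrand, 1996).

**Lemma 5.** *With probability at least $1-e^{-u}$, the following holds for every root-to-leaf path $\omega_1,\omega_2,\dots$. There are matrices $\tilde g_\alpha$ at which the payoff of the leaf is at most $e\cdot\mathrm{val}$, and which satisfy*
$$\sum_{\alpha\in S_{\omega_j}}\|g_\alpha-\tilde g_\alpha\|^2\le4\big(\ell(\omega_j)+u+3j\big)\qquad\text{for every }j.$$

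*Proof.* At a leaf $\omega$, let $\Phi_\omega$ be its payoff. At any other node, define
$$\Phi_\omega(z)=\max_{\omega'\text{ child of }\omega}\mathbb E\,\Phi_{\omega'}(z,g'),$$
where $z$ lists the matrices indexed along the path to $\omega$, and $g'$ is a standard Gaussian block indexed by $S_{\omega'}$. These functions are continuous and have polynomial growth. The strategy that always chooses a maximizing child has expected payoff $\Phi_{\rm root}$, so $\Phi_{\rm root}\le\mathrm{val}$.

We construct corrected histories $z_\omega$ from the root downward, starting with the empty history. Given $z_\omega$ and a child $\omega'$ of depth $j$, consider the closed set
$$E=\{y:\Phi_{\omega'}(z_\omega,y)\le(1+2^{-j})\Phi_\omega(z_\omega)\}.$$
By Markov's inequality, $E$ has Gaussian measure at least $2^{-j-1}$. (If $\Phi_\omega(z_\omega)=0$, it has full measure.) Let $y$ be the point of $E$ nearest to $(g_\alpha)_{\alpha\in S_{\omega'}}$, with ties broken lexicographically, and set $z_{\omega'}=(z_\omega,y)$.

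The history $z_\omega$ is a measurable function of the blocks on the path to $\omega$. It is therefore independent of the block at $\omega'$. By (F2), the squared correction at $\omega'$ exceeds $4(\ell(\omega')+u+3j)$ with probability at most $2^{j+1}e^{-\ell(\omega')-u-3j}$. By (6), these probabilities sum to less than $e^{-u}$ over the whole tree.

Along any path, $\Phi$ grows by a factor of at most $\prod_{j\ge1}(1+2^{-j})\le e$. The corrected history at the leaf is the required family $\tilde g$. □

**Lemma 6.** *Suppose that in each of a fixed number of steps, finitely many matrices $c_\alpha\in\mathbb R^{b\times2}$ are chosen as functions of the past, after which fresh standard Gaussian $N\times b$ matrices $g_\alpha$ are drawn. Put $Z=\sum_\alpha g_\alpha c_\alpha$ and $\Sigma=\sum_\alpha c_\alpha^Tc_\alpha$. If $N\ge2$ and always $\operatorname{tr}\Sigma\le B$, then*
$$\mathbb EW_2^2(\operatorname{emp}Z,\mathcal N(0,\Sigma))\le CB(\log N)^2/N.$$

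*Proof.* By scaling, take $B=1$. Choose a $1/(2N)$-net, in operator norm, of the positive semidefinite $2\times2$ matrices of trace at most $1$, and add $I/(2N)$ to each element. The resulting set $\mathcal T$ has at most $CN^3$ elements. For every possible $\Sigma$, some $\Theta\in\mathcal T$ satisfies $\Sigma\preceq\Theta\preceq\Sigma+I/N$.

Let $Z_j$ and $\Sigma_j$ be the partial sums after step $j$. Fix $\Theta\in\mathcal T$, and let $\tau$ be the last $j\ge0$ with $\Sigma_j\preceq\Theta$. The matrices $\Sigma_j$ increase, so the event $\{\tau\ge j\}$ is determined before the Gaussians of step $j$ are drawn. Hence, for every $\Xi\in\mathbb R^{N\times2}$,
$$\exp\Big(\mathrm i\langle\Xi,Z_{j\wedge\tau}\rangle+\tfrac12\operatorname{tr}(\Xi\,\Sigma_{j\wedge\tau}\Xi^T)\Big)$$
is a bounded martingale.

Take an independent standard Gaussian $N\times2$ matrix $g'$, and put
$$Z^\Theta=Z_\tau+g'(\Theta-\Sigma_\tau)^{1/2}.$$
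The martingale identity gives $\mathbb Ee^{\mathrm i\langle\Xi,Z^\Theta\rangle}=e^{-\operatorname{tr}(\Xi\Theta\Xi^T)/2}$. Thus the rows of $Z^\Theta$ are i.i.d. with law $\mathcal N(0,\Theta)$.

Let $Y_\Theta=W_2(\operatorname{emp}Z^\Theta,\mathcal N(0,\Theta))$. By (F3), $\mathbb EY_\Theta\le C\log N/\sqrt N$. Moreover, $Y_\Theta$ is a $\sqrt{2/N}$-Lipschitz function of the standard Gaussian matrix $Z^\Theta\Theta^{-1/2}$. By (F1) and a union bound,
$$\mathbb E\max_{\Theta\in\mathcal T}Y_\Theta^2\le C(\log N)^2/N .$$
For a $\Theta$ that matches the realized $\Sigma$, we have $Z_\tau=Z$. Consequently,
$$W_2(\operatorname{emp}Z,\mathcal N(0,\Sigma))\le\|g'\|/N+\max_\Theta Y_\Theta+\sqrt{2/N}.$$
Square and take expectations. □

### D.3. Completion of the Proof

For $X=(x,v)$ on $\Gamma$, define $\Delta_t(X)$ as before, and write $\operatorname{avg}_t$ for the average over $\Gamma$. It suffices to prove that, with probability at least $1-3e^{-u}$,
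$$\operatorname{avg}_t\Delta_t(X)^2\le C\delta^2\qquad\text{whenever }\|X\|=1.\tag{7}$$
Homogeneity and localization then give the proposition, after replacing $\delta$ by $c\delta$ and $u$ by $u+\log3$.

By Lemma 4(a), we may realize the filter bank as $W(s)=\sum_\alpha\varphi_\alpha(s)g_\alpha$, with independent standard Gaussian $N\times b$ matrices $g_\alpha$. Then $\Delta_t(X)=W_2(\operatorname{emp}Z(t),\mathcal N(0,\Sigma(t)))$, where
$$Z(t)=\sum_\alpha g_\alpha(\varphi_\alpha\star X)(t),\qquad\Sigma(t)=\sum_\alpha(\varphi_\alpha\star X)(t)^T(\varphi_\alpha\star X)(t).$$

**Step 1: Quantization.** For $0\le j\le\lceil\frac12\log_2|\Gamma|\rceil$, take a $\delta2^{-j-1}$-net of the ball of radius $2^{-j}$ in $\mathbb C^{b\times2}$. Let $\mathcal Q$ consist of all these points, their conjugates and their real parts. The nets can be chosen so that
$$|\mathcal Q|\le3(2+\log_2|\Gamma|)(5/\delta)^{4b}.$$
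Round each $\xi(\zeta)=|\Gamma|^{-1/2}\hat X(\zeta)$ to some $\xi'(\zeta)\in\mathcal Q$ with error at most $\delta(\|\xi(\zeta)\|+|\Gamma|^{-1/2})$, preserving conjugate symmetry. This defines a real $X'$, belonging to a fixed finite set, with $\|X-X'\|\le2\delta$ and $\|X'\|\le2$. Put
$$c_\alpha=\psi_\alpha\star X',\qquad Z'(t)=\sum_\alpha g_\alpha c_\alpha(t),\qquad\Sigma'(t)=\sum_\alpha c_\alpha(t)^Tc_\alpha(t).$$
We have
$$\varphi_\alpha\star X-c_\alpha=\varphi_\alpha\star(X-X')+(\varphi_\alpha-\psi_\alpha)\star X'.$$
Apply Lemma 2 to the families $(\varphi_\alpha)$ and $(\varphi_\alpha-\psi_\alpha)$, using (a) and (b). With probability at least $1-2e^{-u}$, for all unit $X$,
$$\operatorname{avg}_tW_2^2(\operatorname{emp}Z(t),\operatorname{emp}Z'(t))\le\frac1N\operatorname{avg}_t\|Z(t)-Z'(t)\|^2\le C\delta^2.\tag{8}$$
Couple the two Gaussian laws by using the same coefficients in both expansions. Parseval's identity, (a) and (b) give
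$$\operatorname{avg}_tW_2^2\big(\mathcal N(0,\Sigma(t)),\mathcal N(0,\Sigma'(t))\big)\le\operatorname{avg}_t\sum_\alpha\|(\varphi_\alpha\star X-c_\alpha)(t)\|^2\le C\delta^2.\tag{9}$$

**Step 2: The tree.** Define weights
$$a_\alpha^2=\operatorname{avg}_t\|c_\alpha(t)\|^2=\frac1{|\Gamma|}\sum_\zeta|\hat\psi_\alpha(\zeta)|^2\|\xi'(\zeta)\|^2.$$
By (a) and (b), $|\hat\psi_\alpha|\le2|\Gamma|^{1/2}$, so $a_\alpha^2\le16$. By (c), $\sum_\alpha|\Omega_\alpha|a_\alpha^2\le4\Lambda$. Fourier inversion and Cauchy–Schwarz give $\|c_\alpha(t)\|^2\le|\Omega_\alpha|a_\alpha^2$, and therefore
$$\operatorname{tr}\Sigma'(t)\le4\Lambda\qquad\text{for every }t.\tag{10}$$
For $j\ge1$, let $S_j=\{\alpha:2^{4-j}<a_\alpha^2\le2^{5-j}\}$ and $n_j=\sum_{\alpha\in S_j}|\Omega_\alpha|$. Then
$$\sum_j2^{-j}n_j\le\Lambda.\tag{11}$$

The *$j$-th record* of $X'$ is the set of the $n_j$ triples $(\alpha,\zeta,\xi'(\zeta))$ with $\alpha\in S_j$ and $\zeta\in\Omega_\alpha$. It determines $S_j$ and the functions $c_\alpha$ for $\alpha\in S_j$.

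Form the tree whose nodes at depth $j$ are the sequences of first $j$ records that occur for some $X'$. Since there are finitely many $X'$, a common finite depth captures every $\alpha$ with $c_\alpha\ne0$. Give a node of depth $j$ the index set $S_j$ and the number
$$\ell=H\sum_{k\le j}(n_k+1),\qquad H=\log(2\Lambda|\Gamma||\mathcal Q|)\le C\big(b\log(1/\delta)+\log q\big).$$
By (d), there are at most $e^H/2$ possible triples. The sum of $e^{-H(r+1)}$ over all records, where $r$ is the size of the record, is thus at most $e^{-H}\sum_{r\ge0}2^{-r}\le1$. Taking the $j$-th power of this bound verifies (6).

Give each leaf the payoff
$$\tilde g\mapsto\operatorname{avg}_tW_2^2\Big(\operatorname{emp}\sum_\alpha\tilde g_\alpha c_\alpha(t),\ \mathcal N(0,\Sigma'(t))\Big).$$
Under an online strategy, $c_\alpha$ is fixed before $g_\alpha$ is drawn. Lemma 6 and (10), applied at each $t$, show that $\mathrm{val}\le C\Lambda(\log N)^2/N$.

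**Step 3: The cost of the correction.** Work on the event of Lemma 5. For each $X'$, let $\tilde g$ be the corrected matrices on its path, and put $\tilde Z(t)=\sum_\alpha\tilde g_\alpha c_\alpha(t)$. Then
$$\operatorname{avg}_tW_2^2\big(\operatorname{emp}\tilde Z(t),\mathcal N(0,\Sigma'(t))\big)\le C\Lambda(\log N)^2/N.\tag{12}$$
By (d), at most $\Lambda$ of the transforms $\hat c_\alpha$ are nonzero at any one frequency. Parseval's identity and Cauchy–Schwarz therefore give
$$\begin{aligned}
\operatorname{avg}_t\|Z'(t)-\tilde Z(t)\|^2&\le\Lambda\sum_\alpha a_\alpha^2\|g_\alpha-\tilde g_\alpha\|^2\\
&\le C\Lambda\sum_j2^{-j}\Big(H\sum_{k\le j}(n_k+1)+u+3j\Big)\\
&\le C(\Lambda^2H+\Lambda u).
\end{aligned}\tag{13}$$
The second line uses Lemma 5. The third follows by exchanging the sums and applying (11). After division by $N$, (13) bounds the average squared $W_2$ distance between $\operatorname{emp}Z'(t)$ and $\operatorname{emp}\tilde Z(t)$.

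Combine (8), (9), (12) and (13) by the triangle inequality. With probability at least $1-3e^{-u}$, for all unit $X$,
$$\operatorname{avg}_t\Delta_t(X)^2\le C\Big(\delta^2+\frac{\Lambda^2H+\Lambda u+\Lambda(\log N)^2}{N}\Big).$$
Recall that $\Lambda=C\log^{3\nu}(1/\delta)$. The assumption on $N$ gives $(\Lambda^2H+\Lambda u)/N\le C\delta^2$. It also gives $\Lambda(\log N)^2/N\le C\delta^2$, because $(\log N)^2/N$ decreases for $N\ge e^2$ and $3\nu+2\le6\nu+1$. This proves (7). □

## E. Proof of Theorem 3

Let $q_0$ be a large constant. If $q\le q_0$ or $\log q\le b$, then $b+\log q\le Cb$, and the claim follows from Theorem 1 applied to a constant image. Assume from now on that $q>q_0$ and $\log q>b$.

**Candidate images.** For $\xi\in\mathbb Z_m^\nu$ with $2\xi\ne0$, let $x^\xi(r)=\cos(2\pi\xi\cdot r/m)e_1$. This is well defined on $G$ because $m$ divides $n$. Every patch of $x^\xi$ has squared norm $q/2$ and lies in the plane $E_\xi\subset\mathbb R^p$ spanned by the sine and cosine of frequency $\xi$ in the first channel. The planes $E_\xi$ and $E_{\xi'}$ are orthogonal when $\xi'\ne\pm\xi$.

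Group the classes $\{\pm\xi\}$ into at least $\lfloor(q-2^\nu)/4\rfloor$ disjoint pairs. For a pair $(\xi,\xi')$, define
$$x=\frac{x^\xi+x^{\xi'}}{\sqrt J},\qquad v=\frac{x^\xi-x^{\xi'}}{\sqrt J},\qquad Y=\frac{\langle s^\circ(x),v\rangle}{\sqrt{qJ}}.$$
The images $x$ and $v$ are flat and orthonormal. The variables $Y$ belonging to different pairs are independent, since they depend on orthogonal components of the filters. With $\rho=\sqrt{q/J}$, we can write
$$Y=\frac1N\sum_iR_i,\qquad R_i=\frac{\sqrt{2\pi}}{J\rho}\sum_t\mathbb 1\{\langle w_i,D_tx\rangle>0\}\langle w_i,D_tv\rangle .$$

**A tail bound for one pair.** Let $a\ge N^{-1/2}$. Let $\mathbb Q$ be the law of the filters after their $E_\xi$ components are multiplied by $1+a$. Then
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=2N\big(a+a^2/2-\log(1+a)\big)\le2Na^2 .$$
Under $\mathbb Q$, the pair $(\langle w_i,D_tx\rangle,\langle w_i,D_tv\rangle)/\rho$ has the law of
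$$\tfrac1{\sqrt2}\big((1+a)g+g',\ (1+a)g-g'\big),$$
where $g$ and $g'$ are independent standard Gaussians. By (1) and Jensen's inequality,
$$\mathbb E_{\mathbb Q}Y=\frac{((1+a)^2-1)/2}{\sqrt{((1+a)^2+1)/2}}\ge\frac a2,\qquad\operatorname{Var}_{\mathbb Q}Y\le\frac{2\pi(1+a)^2}N\le8\pi a^2 .$$
By (F4), the event $E=\{Y\ge a/4\}$ has $\mathbb Q(E)\ge c_0$ for an absolute constant $c_0>0$. The data processing inequality gives
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2 .$$
Choose $a^2=c_0\log q/(4N)$, which is admissible when $q_0$ is large. Then $\mathbb P(E)\ge2^{-1/c_0}q^{-1/2}$.

**Choosing the image.** By independence, and for $q_0$ large, some pair has $Y\ge a/4$ with probability at least $1/2$. Select the first such pair. The selection depends only on the filters, so (F5) applies to $\langle s_k(x)-s^\circ(x),v\rangle$ conditionally on them. Hence, with probability at least some constant $c_1>0$,
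$$\langle s_k(x),v\rangle\ge a\sqrt{qJ}/4 .$$
By (2) and Markov's inequality for $\|V_k\|^2$, with probability at least $1-c_1/2$,
$$\sup_x\|s_k(x)\|\le\frac{2\pi}N\|A\|_{\rm op}\|V_k\|\le C\sqrt{\frac{qJ(N+b+\log q)}N}.$$
Both events hold with probability at least $c_1/2$. Since $v\perp x$, on their intersection
$$\|\bar s_k(x)-x\|\ge\langle\bar s_k(x),v\rangle\ge c\sqrt{\frac{\log q}{N+b+\log q}} .$$
As $\log q>(b+\log q)/2$, the theorem follows. □
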